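\documentclass[12pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}

\title{Semipolar Sets of Time Dependent Dirichlet Forms and Time Inhomogeneous Stopping Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semipolar sets of a regular time dependent Dirichlet form are determined. Up to an exceptional set, each of them is a countable union of graphs $t=f_n(x)$, and the process visits any part of these graphs exactly as often, on average, as a particle which does not move. In particular, a semipolar set with null spatial projection is exceptional. This is the time inhomogeneous form of Hunt's hypothesis. No transition density, locality, symmetry or regularity in time is assumed. The result is used to describe the irregular points of stopping regions and the predictable jumps of rewards and value functions. Stopping games with c\`adl\`ag rewards are then shown to have saddle points under a semicontinuity condition in the time variable alone.
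\end{abstract}

\section{Introduction}

Let ${\bf M}=(X_t,\PP_{s,x})$ be the Markov process associated with a family of Dirichlet forms $(E^{(t)},F)$ on $L^2(\X;m)$, and put $Z_t=(t,X_t)$. Given rewards $g\le h$, a discount rate $\alpha>0$ and a starting point $z=(s,x)$, consider the return functions
\begin{align}
J_z(\sigma)&=\EE_z\big[e^{-\alpha(\sigma-s)}g(Z_\sigma)\big],\label{J1}\\
J_z(\tau,\sigma)&=\EE_z\big[e^{-\alpha(\tau\wedge\sigma-s)}\big(g(Z_\sigma)1_{\sigma<\tau}+h(Z_\tau)1_{\tau\le\sigma}\big)\big].\label{J2}
\end{align}
The stopping time $\sigma\in[s,\infty]$ is chosen to maximize the return, and $\tau\in[s,\infty]$ to minimize it.

When nothing depends on time, these problems were solved through Dirichlet forms by Nagai \cite{Nagai} and Zabczyk \cite{Zab} for quasi every starting point. Fukushima and Menda \cite{FM} reached every starting point under an absolute continuity condition. A basic fact in that setting is Hunt's hypothesis, proved under the sector condition by Silverstein \cite{Silv} (see also \cite{Fitz}): semipolar sets are exceptional. Because of it, the irregular points of a stopping region are never hit, and the fine and cofine limits of a value function agree quasi everywhere.

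Hunt's hypothesis always fails for $Z$, since a time slice is semipolar and is hit. Oshima \cite{Osh06} treated the time inhomogeneous games for quasi continuous rewards. Yang \cite{Yang} sought to remove the exceptional starting points, assuming that the rewards lie in the parabolic space $\mathscr W$ and satisfy a penalization bound and a separability condition. It is also asserted in \cite{Yang} that the stopping region has no irregular boundary points. This assertion is not correct (see Section \ref{sec:ito}), but it points to the question which separates the two theories: what takes the place of Hunt's hypothesis for a time dependent Dirichlet form?

Partial answers are known. Oshima \cite{Osh02} proved that a semipolar product set $\Theta\times\Gamma$ is exceptional if the time set $\Theta$ has positive Lebesgue measure. Kanda \cite{Kanda} studied the marginals of measures of finite energy for space-time L\'evy processes. For the heat equation, and under two-sided heat kernel bounds, Hansen and Netuka \cite{HN} proved that sets of finite critical parabolic Hausdorff measure are semipolar. They also showed that, for the heat equation in one space dimension, a semipolar subset of $\R\times\{0\}$ is polar \cite[Proposition 5.6]{HN}.

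In this paper the question is answered for all regular time dependent Dirichlet forms. Let $\mu(B)$ be the mean number of visits of $Z$ to $B$, taken with respect to $m$; see (\ref{mu}). Theorem \ref{main} states that every semipolar Borel set $S$ contains a countable union $G$ of graphs $t=f_n(x)$ such that
\begin{equation}\label{formula}
\mu(B)=\int_\X\#\{t:(t,x)\in B\cap G\}\,m(dx)\qquad\text{for all Borel }B\subset S.
\end{equation}
The right side counts the visits of a particle at rest. It follows that a semipolar set with $m$-null projection on $\X$ is exceptional. This contains Silverstein's theorem for regular forms, Oshima's theorem on product sets and the result on $\R\times\{0\}$.

We also obtain a necessary and sufficient condition for semipolarity, which shows that semipolar sets and their mean numbers of visits depend only on $(F,m)$ (Theorem \ref{char}). For the games, we prove that every predictable jump of a reward or of a value function is visible at a fixed point of $\X$ (Theorem \ref{jumps}). This gives saddle points without the space $\mathscr W$ and without separability (Theorem \ref{game}). Section \ref{sec:ex} treats Ito diffusions, and decides Hunt's hypothesis for all real L\'evy processes with a symmetric L\'evy measure.

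There is no heat kernel or intrinsic scale in this generality, so the proof is not geometric. Its core is an inequality for symmetric semigroups (Lemma \ref{rigid}). Roughly, it says that if a reversible process nearly always passes through exactly one of several gates, each open at a single instant, then so does a particle at rest. An energy estimate carries this over to ${\bf M}$.

\section{Time Dependent Dirichlet Form}\label{sec:form}

Let $\X$ be a locally compact separable metric space carrying a Radon measure $m$ of full support. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H=L^2(\X;m)$, and $\|\cdot\|_1$ for both the $L^1(m)$ norm and the total variation norm. Fix a regular symmetric Dirichlet form $(E,F)$ on $H$, with semigroup $T_t$, and put $\|v\|_F^2=E(v,v)+\|v\|^2$.

For $t\in\R$ let $(E^{(t)},F)$ be a Dirichlet form in the sense of \cite{MR}. It need not be symmetric or local. We assume that $E^{(t)}(v,w)$ is measurable in $t$ and that, for some $\lambda\ge1$,
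\begin{equation}\label{sector}
|E^{(t)}(v,w)|\le\lambda\|v\|_F\|w\|_F,\qquad E^{(t)}(v,v)+\|v\|^2\ge\lambda^{-1}\|v\|_F^2 .
\end{equation}
The letter $C$ denotes constants depending only on $\lambda$. Let $L^{(t)},L:F\to F'$ be the generators of $E^{(t)}$ and $E$, and put
\[
\mathscr H=L^2(\R;H),\quad \mathscr F=L^2(\R;F),\quad \mathscr F'=L^2(\R;F'),\quad
\mathscr W=\{v\in\mathscr F:\partial_tv\in\mathscr F'\}.
\]
Then $\mathscr W$ is dense in $\mathscr F$, and $\mathscr H$ is dense in $\mathscr F'$. Bounded intervals are written $I=(I^-,I^+]$.

By Lions' theorem \cite{LM}, for $f\in H$ the equation $\partial_rw+L^{(r)}w=0$, $r<t$, with $w(t)=f$ has a unique variational solution $w(r)=P_{r,t}f$. It is continuous in $H$, and
\begin{equation}\label{energy}
\|f\|^2-\|P_{s,t}f\|^2=2\int_s^tE^{(r)}(w,w)\,dr .
\end{equation}
If $|I|\le1$, $-\partial_rd-L^{(r)}d=\gamma_1+\gamma_2$ on $I$ and $d(I^+)=0$, then testing with $d$ and using Gronwall's lemma gives
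\begin{equation}\label{apriori}
\sup_I\|d\|^2+\int_I\|d\|_F^2\,dr\le C\int_I\big(\|\gamma_1\|_{F'}^2+|I|\,\|\gamma_2\|^2\big)\,dr .
\end{equation}
The same holds with $L$ in place of $L^{(r)}$.

The operators $P_{s,t}$ and their adjoints are sub-Markovian. By Oshima's construction \cite{Osh92,Osh13} they are the transition operators of two Hunt processes on $\Z=\R\times\X$ in duality: $Z_t=(t,X_t)$, and a process $\hat Z$ which runs backward in time. We write $P_{s,t}$ also for the Borel transition kernel of $X$. The lifetime is $\zeta$, all functions vanish at the cemetery $\partial$, and $\PP_{s,m}=\int\PP_{s,x}\,m(dx)$. We have
\begin{equation}\label{sub}
mP_{s,t}\le m .
\end{equation}
Duality gives the following \emph{time reversal}. The law of $(Z_{(t-r)-})_{0\le r<t-s}$ under $\PP_{s,m}$ on $\{t<\zeta\}$ is the law of $(\hat Z_r)_{0\le r<t-s}$ under $\hat\PP_{t,m}$ on $\{t-s<\hat\zeta\}$. Here $\hat Z$ is indexed by the elapsed time.

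For a nearly Borel set $B\subset\Z$ let $\sigma_B=\inf\{t>s:Z_t\in B\}$, where $s$ is the starting time. A point $z=(s,x)$ is \emph{regular} for $B$ if $\PP_z(\sigma_B=s)=1$, and $B^r$ is the set of regular points. The set $B$ is \emph{thin} if $B^r=\emptyset$. It is \emph{exceptional} if $\PP_{s,m}(\sigma_B<\infty)=0$ for all $s$, which is the same as having capacity zero \cite{Osh13}. We call a set \emph{semipolar} if it is covered by an exceptional set and countably many thin sets. The set $B\setminus B^r$ is always semipolar \cite[II.3.3]{BG}. A nearly Borel set lies between two Borel sets whose difference is exceptional.

The words ``a.s.'' mean $\PP_{s,m}$-almost everywhere for every $s$, and ``q.e.'' means outside an exceptional set. A Borel set is semipolar if and only if it is a.s.\ visited at most countably often \cite{Del}.

Suppose that a local property of the path holds a.s.\ at all times $t>s$. The probability that it fails at some time is then an excessive function which vanishes $m$-a.e.\ on every time slice. So the property holds $\PP_z$-a.s.\ for q.e.\ $z$. It holds for \emph{every} $z$ under the absolute continuity condition
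\begin{equation}\label{AC}
P_{s,t}(x,\cdot)\ll m\qquad\text{for all }s<t,\ x\in\X .
\end{equation}
Condition (\ref{AC}) is assumed only where it is mentioned.

Let $N_I(B)=\#\{t\in I:Z_t\in B\}$. For a locally finite partition $\D$ of $\R$ into bounded intervals put
\begin{equation}\label{mu}
\mu^{\D}(B)=\sum_{I\in\D}\EE_{I^-,m}N_I(B),\qquad \mu(B)=\sup_{\D}\mu^{\D}(B).
\end{equation}
By (\ref{sub}), $\mu^\D$ increases under refinement, so $\mu$ is a measure. We call it the \emph{visit measure}. On a semipolar set it is the Revuz measure of the functional which counts the visits. Its null sets are the exceptional sets. If $m$ is invariant and $B\subset(s,\infty)\times\X$, then simply $\mu(B)=\EE_{s,m}\#\{t:Z_t\in B\}$.

For $\theta\in[0,1]$ let $\D_n=\D_n(\theta)$ be the partition with the division points $\theta+k2^{-n}$, $k$ an integer. Then $\mu^{\D_n}\uparrow\mu$. Indeed, let $I=(s,t]$ and let $s_n\geq s$ be the first division point of $\D_n$. By (\ref{sub}),
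\[
\mu^{\D_n}(B\cap(I\times\X))\ge\EE_{s,m}N_{(s_n,t]}(B)\uparrow\EE_{s,m}N_I(B).
\]

We need two analytic lemmas. For $t_0\le\dots\le t_n$ and $f_0,\dots,f_n\in H$ define
\begin{equation}\label{V}
w(r)=\sum_{k:\,t_k\ge r}P_{r,t_k}f_k,\qquad
V=\sum_k\|f_k\|^2+2\sum_{j<k}(f_j,P_{t_j,t_k}f_k).
\end{equation}
Let $w^0$ and $V^0$ be the same quantities with $T_{t-s}$ in place of $P_{s,t}$.

\begin{lemma}\label{compare}
With this notation the following hold.
\begin{enumerate}
\item[(i)] $V=\|w(t_0)\|^2+2\int_{t_0}^{t_n}E^{(r)}(w,w)\,dr$.
\item[(ii)] $\EE_{t_0,m}\big[\big(\sum_kf_k(X_{t_k})-w(t_0,X_{t_0})\big)^2\big]\le2\int_{t_0}^{t_n}E^{(r)}(w,w)\,dr$.
\item[(iii)] If $t_n-t_0\le1$, then $V^0\le C\big(V+\int_{t_0}^{t_n}\|w\|^2dr\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding the functions that belong to equal times, we may assume that the times are distinct. Put $w_k=w(t_k)$ and $P_k=P_{t_k,t_{k+1}}$, so that $w_k=f_k+P_kw_{k+1}$. Expand $\|w_k\|^2$, use (\ref{energy}) for $\|P_kw_{k+1}\|^2$, and sum over $k$. This gives (i).

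The variable in (ii) is the sum of the orthogonal increments $w_{k+1}(X_{t_{k+1}})-P_kw_{k+1}(X_{t_k})$. By (\ref{sub}) the second moment of such an increment is at most
\[
\int\big(P_k(w_{k+1}^2)-(P_kw_{k+1})^2\big)dm\le\|w_{k+1}\|^2-\|P_kw_{k+1}\|^2 .
\]
Now (ii) follows from (\ref{energy}).

The jumps of $w^0$ and $w$ cancel in $d=w^0-w$. Hence $d(t_n)=0$ and $-\partial_rd-Ld=(L-L^{(r)})w$ on the whole interval $(t_0,t_n)$. By (\ref{apriori}),
\[
\|d(t_0)\|^2+\int\|d\|_F^2\,dr\le C\int\|w\|_F^2\,dr.
\]
Part (i) for $E$ then gives $V^0\le C(\|w(t_0)\|^2+\int\|w\|_F^2\,dr)$. Part (i) for $E^{(t)}$ and (\ref{sector}) give (iii).
\end{proof}

\begin{lemma}\label{grid}
For $v\in\mathscr F$ put $\Pi_{n,\theta}v(r)=P_{r,I^+}v(I^+)$ when $r\in I\in\D_n(\theta)$. Then
\[
\lim_{n\to\infty}\int_0^1\|v-\Pi_{n,\theta}v\|_{\mathscr F}^2\,d\theta=0 .
\]
\end{lemma}
\begin{proof}
For $f\in F$ apply (\ref{apriori}) to $d=P_{r,I^+}f-f$, with $\gamma_1=L^{(r)}f$. We get $\int_I\|P_{r,I^+}f\|_F^2\,dr\le C|I|\,\|f\|_F^2$. Therefore
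\[
\int_0^1\|\Pi_{n,\theta}v\|_{\mathscr F}^2\,d\theta\le C\int_0^1\sum_{I\in\D_n(\theta)}2^{-n}\|v(I^+)\|_F^2\,d\theta=C\|v\|_{\mathscr F}^2 ,
\]
and it suffices to treat $v\in\mathscr W$. Given $\epsilon>0$, write $-\partial_rv-L^{(r)}v=\gamma_1+\gamma_2$ with $\|\gamma_1\|_{\mathscr F'}\le\epsilon$ and $\gamma_2\in\mathscr H$. Applying (\ref{apriori}) on each $I$ gives
\[
\|v-\Pi_{n,\theta}v\|_{\mathscr F}^2\le C\big(\epsilon^2+2^{-n}\|\gamma_2\|_{\mathscr H}^2\big)
\]
for every $\theta$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Semipolar Sets and the Stopping Games}

\subsection{An Inequality for Symmetric Semigroups}

The next lemma is the only place where the symmetry of $E$ is used in an essential way. Its proof reflects time at a midpoint, an idea familiar from Rota's theorem \cite{Rota}. Killing is handled by a discrete version of Kuznetsov's process with random birth \cite{Kuz}.

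\begin{lemma}\label{rigid}
Let $t_0\le t_1<\dots<t_n$, and let $A_0,\dots,A_n\subset\X$ be Borel sets of finite measure. Form $V^0$ with $f_0=-1_{A_0}$ and $f_k=1_{A_k}$ for $k\ge1$. Then
\[
\Big\|\sum_{k=1}^n1_{A_k}-1_{A_0}\Big\|_1\le7\,V^0 .
\]
\end{lemma}
\begin{proof}
Since $V^0$ is continuous in $t_0$, we may assume $t_0<t_1$. Let $t_0=r_0<\dots<r_l$ be the points $(t_j+t_k)/2$, $0\le j\le k\le n$. Put $\eta_0=m$ and $\eta_i=m-mT_{r_i-r_{i-1}}\ge0$. Under $Q_i$, let the chain $(Y_r)$ stay at $\partial$ before time $r_i$, start at $r_i$ according to $\eta_i$, and then move by the kernels $T$ until it is killed. Put $Q=\sum_iQ_i$. By induction, each $Y_r$ has distribution $m$ on $\X$ under $Q$, and so
\begin{equation}\label{two}
Q[\varphi(Y_r)\psi(Y_{r'})]=(\varphi,T_{r'-r}\psi)=(T_{r'-r}\varphi,\psi),\qquad r<r'.
\end{equation}
Say that there is a \emph{hit} at $t_k$ if $k\ge1$ and $Y_{t_k}\in A_k$. Let $N$ be the number of hits, and let $D=N-1_{A_0}(Y_{t_0})$. Since $D$ is integer valued, (\ref{two}) gives
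\[
\epsilon:=Q[|D|]\le Q[D^2]=V^0.
\]

Let $q_r(x)$ be the probability of a hit at or after time $r$, for the chain started from $x$ at time $r$; as usual $q_r(\partial)=0$. Let $q_j^+(x)$ be the probability of a hit strictly after $t_j$, starting from $x$ at $t_j$. Put $A_0'=\X\setminus A_0$ and $A_j'=A_j$ for $j\ge1$. By the Markov property,
\begin{equation}\label{est1}
\sum_{j\ge0}\int_{A_j'}q_j^+\,dm=Q\big[1_{\{Y_{t_0}\in A_0',\,N\ge1\}}+(N-1)^+\big]\le Q[D^+]\le\epsilon .
\end{equation}

Let $R$ be the first $r$ with $q_r(Y_r)\le1/2$, with $R=\infty$ if there is none. Let $N'$ be the number of hits at or after $R$, and put
\[
\Lambda=\{Y_{t_0}\in A_0,\ R<\infty,\ \text{there is no hit before }R\}.
\]
Off $\Lambda$ we have $N'\le D^+$. On $\Lambda$ we have $N'=D^++1_{\{N\ge1\}}$. The Markov property at $R$ gives
\[
Q(\Lambda,\,N\ge1)\le Q(\Lambda,\,N=0)\le Q[D^-].
\]
Hence $Q[N']\le\epsilon$. With $\beta_k(x)=Q(R\le t_k\mid Y_{t_k}=x)$, this reads
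\begin{equation}\label{est2}
\sum_{k\ge1}\int_{A_k}\beta_k\,dm\le\epsilon .
\end{equation}

Now let $0\le j<k$ and $r=(t_j+t_k)/2$. On $\{R>t_k\}$ we have $q_r(Y_r)>1/2$. By (\ref{two}), for $m$-a.e.\ $x$,
\[
q_j^+(x)\ge T_{r-t_j}q_r(x)=T_{t_k-r}q_r(x)=Q[q_r(Y_r)\mid Y_{t_k}=x]\ge\tfrac12(1-\beta_k(x)).
\]
Thus $2q_j^++\beta_k\ge1$. Given $x$, list the indices $k\ge0$ with $x\in A_k'$ in increasing order, and add this inequality over consecutive pairs in the list. Since $\sum_kf_k=\sum_k1_{A_k'}-1$, we obtain
\[
\Big(\sum_kf_k\Big)^+\le2\sum_{j\ge0}1_{A_j'}q_j^++\sum_{k\ge1}1_{A_k}\beta_k .
\]
By (\ref{est1}) and (\ref{est2}) the left side has integral at most $3\epsilon$. Also $\int\sum_kf_k\,dm=Q[D]\ge-\epsilon$. Therefore $\|\sum_kf_k\|_1\le7\epsilon$.
\end{proof}

\subsection{The Visits to a Semipolar Set}

The first two lemmas are standard facts in the theory of dual processes and Revuz measures (compare \cite{GS}). We include the proofs.

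\begin{lemma}\label{pred}
Let the Borel set $B$ be a.s.\ visited at most countably often. Then a.s.\ $Z_{t-}=Z_t$ at every $t$ for which $Z_t\in B$ or $Z_{t-}\in B$. In particular the set of visit times is predictable.
\end{lemma}
\begin{proof}
The set $\{t:Z_{t-}\in B\}$ is predictable. It is countable, because $Z$ has only countably many jumps. It is therefore a countable union of graphs of predictable times \cite{DM}, and a Hunt process does not jump at such times. So no jump starts in $B$. By time reversal $\hat Z$ also visits $B$ at most countably often, so no jump of $\hat Z$ starts in $B$. Reversing again, no jump of $Z$ ends in $B$.
\end{proof}

Call a Borel set $K$ \emph{elementary} if $K\subset(a,b)\times\X$ for some finite $a<b$, $\mu(K)<\infty$, and
\[
u(s,x):=\EE_{s,x}\#\{t>s:Z_t\in K\}\le2\qquad\text{for all }(s,x).
\]
Borel subsets of elementary sets are elementary.

\begin{lemma}\label{reduce}
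A semipolar Borel set is a disjoint union of an exceptional set and countably many elementary sets.
\end{lemma}
\begin{proof}
Let $B$ be thin. It is covered by the nearly Borel sets
\[
B_{a,b}=\{(s,x)\in B:a<s<b,\ \PP_{s,x}(\sigma_B<b)\le1/2\},\qquad a,b\text{ rational}.
\]
Fix $a,b$ and a bounded, strictly positive Borel function $\chi\in L^1(m)$. The function $\psi(s,x)=\EE_{s,x}\int_s^\infty1_{t<b+1}\,\chi(X_t)\,dt$ is excessive, and it is positive for $s<b+1$. So it suffices to show that every Borel set $K\subset B_{a,b}\cap\{\psi>1/j\}$ is elementary.

Since $K$ is thin, $Z_{\sigma_K}\in K$ on $\{\sigma_K<\infty\}$ \cite[I.11.4]{BG}. After each visit, another occurs with probability at most $1/2$. Hence
\[
u(z)\le2\,\PP_z(\sigma_K<\infty)\le\min\{2,\,2j\psi(z)\}.
\]
Let $a=t_0<\dots<t_n=b+1$. Put $\eta_0=m$ and $\eta_k=m-mP_{t_{k-1},t_k}\ge0$, so that $\sum_{i\le k}\eta_iP_{t_i,t_k}=m$. Then
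\begin{align*}
\sum_{k<n}\EE_{t_k,m}N_{(t_k,t_{k+1}]}(K)&=\sum_{k<n}\int u(t_k,\cdot)\,d\eta_k\le2j\sum_{k<n}\int\psi(t_k,\cdot)\,d\eta_k\\
&=2j\sum_{k<n}\EE_{t_k,m}\int_{t_k}^{t_{k+1}}\chi(X_t)\,dt\le2j(b+1-a)\|\chi\|_1 .
\end{align*}
Thus $\mu(K)<\infty$.
\end{proof}

For the rest of this subsection fix an elementary set $K$. Write $N_I=N_I(K)$, $K_I=K\cap(I\times\X)$ and
\[
u_I(r,x)=\EE_{r,x}N_{(r,I^+]},\qquad \phi_I=u_I(I^-,\cdot),\qquad A_I=\{\phi_I>1/2\}.
\]
We take $A_I$ Borel by changing it on a null set. Note that $0\le u_I\le2$, $\|u_I(r)\|_1\le\mu(K)$ and $1_{A_I}\le2\phi_I$. Put also $\omega_n(s,x)=\EE_{s,x}N_{(s,s+2^{-n}]}$. Then $2\ge\omega_n\downarrow0$, so $\int_K\omega_n\,d\mu\to0$.

\begin{lemma}\label{var}
For every bounded interval $I$ we have $u_I\in L^2(I;F)$ and
\[
\EE_{I^-,m}\big[(N_I-\phi_I(X_{I^-}))^2\big]\le2\int_IE^{(r)}(u_I,u_I)\,dr .
\]
\end{lemma}
\begin{proof}
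Divide $I$ into $2^n$ equal intervals $\Delta$, and put $\xi_n=\sum_\Delta\phi_\Delta(X_{\Delta^-})$. Let $w_n$ and $V_n$ be given by (\ref{V}) for the times $\Delta^-$ and the functions $\phi_\Delta$. Then $w_n(r,x)=\EE_{r,x}N_{(r_n,I^+]}$, where $r_n\ge r$ is the first division point. So $w_n(I^-)=\phi_I$, and $w_n\uparrow u_I$ in $L^2(I;H)$. Moreover
\[
V_n\le2\sum_\Delta(\phi_\Delta,w_n(\Delta^-))\le4\mu(K).
\]
By Lemma \ref{compare}(i), $w_n$ is bounded in $L^2(I;F)$, so it converges weakly there to $u_I$. By Mazur's lemma some convex combinations $\bar w_n$ of $w_n,w_{n+1},\dots$ converge strongly. Apply Lemma \ref{compare}(ii) to the corresponding combinations $\bar\xi_n$. Writing $\EE=\EE_{I^-,m}$, we get
\begin{equation}\label{mazur}
\limsup_n\EE\big[(\bar\xi_n-\phi_I(X_{I^-}))^2\big]\le2\int_IE^{(r)}(u_I,u_I)\,dr .
\end{equation}

Let $M$ be a bounded random variable, and let $M_r$ be the c\`adl\`ag martingale of its conditional expectations. By dominated convergence and the predictability in Lemma \ref{pred},
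\[
\EE[M\xi_n]=\EE\sum_\Delta M_{\Delta^-}N_\Delta\longrightarrow\EE\sum_{r\in I}M_{r-}1_K(Z_r)=\EE[MN_I].
\]
Thus $\bar\xi_n\to N_I$ weakly in $L^1$. The $L^2$ norm is lower semicontinuous under this convergence, so (\ref{mazur}) proves the lemma.
\end{proof}

The next lemma says that, on a short interval, the initial position almost decides whether a visit will occur.

\begin{lemma}\label{zeroone}
There are $\theta\in[0,1]$ and a sequence of integers $n\to\infty$ along which
\[
\delta_n:=\sum_{I\in\D_n(\theta)}\EE_{I^-,m}\big|N_I-1_{A_I}(X_{I^-})\big|\longrightarrow0 .
\]
Moreover $\sum_{I\in\D_n}\|\phi_I-1_{A_I}\|_1\le\delta_n$.
\end{lemma}
\begin{proof}
By Lemma \ref{var} for the interval $(a-2,b]$, the function $v=u1_{\{r>a-2\}}$ belongs to $\mathscr F$. If $I\in\D_n(\theta)$ meets $(a,b)$, then $u_I=v-\Pi_{n,\theta}v$ on $I$. Otherwise $u_I=0$. By Lemma \ref{grid} there are $\theta$ and a subsequence along which $\sum_I\int_I\|u_I\|_F^2\,dr\to0$.

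For an integer $N\ge0$ and a real $\phi$ we have
\[
|N-1_{\{\phi>1/2\}}|\le4(N-\phi)^2+N(N-1).
\]
The strong Markov property at the successive visits gives $\EE_{I^-,m}[N_I(N_I-1)]\le2\int_{K_I}\omega_n\,d\mu$. Together with Lemma \ref{var} this yields
\[
\delta_n\le8\lambda\sum_I\int_I\|u_I\|_F^2\,dr+2\int_K\omega_n\,d\mu\longrightarrow0 .
\]
The last assertion follows by conditioning on $X_{I^-}$.
\end{proof}

From now on $\theta$ is fixed, and the indices $n,p$ run through this sequence.

\begin{lemma}\label{riemann}
Let $v,\check v$ be bounded Borel functions on $\Z$. Suppose that a.s.\ $\lim_{r\uparrow t}v(Z_r)=\check v(Z_t)$ whenever $Z_t\in K$. Then
\[
\lim_{p\to\infty}\sum_{\Delta\in\D_p}\int v(\Delta^-,x)\phi_\Delta(x)\,m(dx)=\int_K\check v\,d\mu .
\]
\end{lemma}
\begin{proof}
For $t\in\Delta\in\D_p$ put $e_p(t)=1_K(Z_t)\,|v(Z_{\Delta^-})-\check v(Z_t)|$, and let $c=\sup|v|+\sup|\check v|$. The sum in the lemma differs from $\int_K\check v\,d\mu^{\D_p}$ by at most $\sum_\Delta\EE_{\Delta^-,m}\sum_{t\in\Delta}e_p(t)$.

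Fix $n<p$. For $\Delta\subset I\in\D_n$ split $m$ into $mP_{I^-,\Delta^-}$ and a nonnegative remainder. This bounds the error by
\[
\sum_{I\in\D_n}\EE_{I^-,m}\sum_{t\in I}e_p(t)+c\,\big(\mu(K)-\mu^{\D_n}(K)\big).
\]
The first term tends to $0$ as $p\to\infty$, by dominated convergence. The second tends to $0$ as $n\to\infty$. Finally, $\mu^{\D_p}\to\mu$ in total variation on $K$.
\end{proof}

We now combine these facts with Lemma \ref{rigid}. Let $\mu_I$ be the projection on $\X$ of the restriction of $\mu$ to $K_I$.

\begin{lemma}\label{TV}
We have $\displaystyle\lim_{n\to\infty}\sum_{I\in\D_n}\|\mu_I-1_{A_I}m\|_1=0$.
\end{lemma}
\begin{proof}
Fix $I\in\D_n$. For $p>n$ let $\Delta$ run through the intervals of $\D_p$ contained in $I$. Form $w$ and $V$ as in (\ref{V}), with the function $-1_{A_I}$ at time $I^-$ and the functions $1_{A_\Delta}$ at the times $\Delta^-$. For $r\in I$ we have $0\le w(r)\le2u_I(r)\le4$ and $\|w(r)\|_1\le2\mu(K_I)$. So Lemma \ref{rigid} and Lemma \ref{compare}(iii) give
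\begin{equation}\label{key}
\Big\|\sum_\Delta1_{A_\Delta}-1_{A_I}\Big\|_1\le C\big(V+2^{-n}\mu(K_I)\big).
\end{equation}
Here
\[
V=m(A_I)+\sum_\Delta m(A_\Delta)-2\sum_\Delta(1_{A_I},P_{I^-,\Delta^-}1_{A_\Delta})
+2\sum_{\Delta<\Delta'}(1_{A_\Delta},P_{\Delta^-,\Delta'^-}1_{A_{\Delta'}}).
\]
We estimate the three sums. The first is at most $\mu(K_I)+\delta_p$. Since $\sum_\Delta P_{I^-,\Delta^-}\phi_\Delta=\phi_I$ and $P_{s,t}$ contracts $L^1$, the second is at least $(1_{A_I},\phi_I)-\delta_p$. Since $1_{A_{\Delta'}}\le2\phi_{\Delta'}$ and $u_I\le2$, the third is at most
\begin{align*}
2\sum_\Delta\EE_{\Delta^-,m}\big[1_{A_\Delta}(X_{\Delta^-})\,u_I(Z_{\Delta^+})\big]
&\le2\sum_\Delta\EE_{\Delta^-,m}\big[N_\Delta N_{(\Delta^+,I^+]}\big]+4\delta_p\\
&\le2\int_{K_I}\omega_n\,d\mu+4\delta_p .
\end{align*}
The last step is the strong Markov property at the visits in $\Delta$. We also have
\[
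m(A_I)+\|\phi_I\|_1-2(1_{A_I},\phi_I)\le\|\phi_I-1_{A_I}\|_1.
\]
Therefore
\begin{equation}\label{limV}
\limsup_{p\to\infty}V\le\mu(K_I)-\|\phi_I\|_1+\|\phi_I-1_{A_I}\|_1+4\int_{K_I}\omega_n\,d\mu .
\end{equation}

Let $\chi$ be continuous on $\X$ with compact support. By Lemma \ref{pred} we may apply Lemma \ref{riemann} to $v=1_{[I^-,I^+)}(t)\chi(x)$ and $\check v=1_I(t)\chi(x)$. Since $\delta_p\to0$, this shows that $\sum_\Delta1_{A_\Delta}m\to\mu_I$ vaguely as $p\to\infty$. Total variation is lower semicontinuous under vague convergence. Let $p\to\infty$ in (\ref{key}), use (\ref{limV}), and sum over $I$. We obtain
\[
\sum_{I\in\D_n}\|\mu_I-1_{A_I}m\|_1\le C\Big(\mu(K)-\mu^{\D_n}(K)+\delta_n+\int_K\omega_n\,d\mu+2^{-n}\mu(K)\Big),
\]
and the right side tends to $0$.
\end{proof}

\subsection{The Structure of Semipolar Sets}

For $B\subset\Z$ write $B_x=\{t:(t,x)\in B\}$. By the Lusin--Novikov theorem, a Borel set has countable sections $B_x$ if and only if it is a countable disjoint union of graphs $\{(f_n(x),x):x\in D_n\}$, with Borel sets $D_n\subset\X$ and Borel functions $f_n$.

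\begin{theorem}\label{main}
Let $S\subset\Z$ be a semipolar Borel set. There is a Borel set $G\subset S$ with countable sections such that
\[
\mu(B)=\int_\X\#(B\cap G)_x\,m(dx)\qquad\text{for every Borel set }B\subset S .
\]
In particular, such a set $B$ is exceptional if and only if the projection of $B\cap G$ on $\X$ is $m$-null.
\end{theorem}
\begin{proof}
By Lemma \ref{reduce} we may assume that $S=K$ is elementary. The projection of $\mu|_K$ on $\X$ is $\sum_I\mu_I$. By Lemma \ref{TV} it is a limit in total variation of absolutely continuous measures, so it is absolutely continuous. We can therefore disintegrate
\[
\mu|_K(dt,dx)=\kappa_x(dt)\,m(dx)
\]
with a finite Borel kernel $\kappa$. Then $\mu_I(dx)=\kappa_x(I)\,m(dx)$. By Lemma \ref{TV}, along a further subsequence and for $m$-a.e.\ $x$,
\begin{equation}\label{dist}
\sum_{I\in\D_n}\operatorname{dist}\big(\kappa_x(I),\{0,1\}\big)\longrightarrow0 .
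\end{equation}
Fix such an $x$. An interval of $\D_l$ is a union of intervals of $\D_n$ for all $n\ge l$. By (\ref{dist}) its $\kappa_x$-measure is an integer. Hence $\kappa_x$ is a finite sum of atoms. The mass of an atom is the limit of $\kappa_x(I)$ over the intervals containing it, so by (\ref{dist}) it equals $1$.

Thus for a.e.\ $x$, $\kappa_x$ is the counting measure on $G_x$, where $G=\{(t,x)\in K:\kappa_x(\{t\})=1\}$. This set is Borel and has finite sections.
\end{proof}

\begin{corollary}\label{hunt}
Let $S\subset\Z$ be a semipolar Borel set.
\begin{enumerate}
\item[(i)] If $m(\Gamma)=0$, then $S\cap(\R\times\Gamma)$ is exceptional.
\item[(ii)] For any random time $T>s$, the distribution of $X_T$ on $\{Z_T\in S\}$ under $\PP_{s,m}$ is absolutely continuous with respect to $m$. Under (\ref{AC}) this holds under every $\PP_{s,x}$.
\item[(iii)] If $S=\Theta\times\Gamma$ and $\Theta$ is uncountable, then $S$ is exceptional.
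\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is contained in Theorem \ref{main}, and (ii) follows from (i). In (iii), $\mu(\{t\}\times\Gamma)=m(\Gamma)$ for each $t\in\Theta$, and $\mu$ is $\sigma$-finite on $S$. Hence $m(\Gamma)=0$, and (i) applies.
\end{proof}

\begin{remark}
If the forms do not depend on $t$, a semipolar set $\Gamma\subset\X$ of $X$ is $m$-null and $\R\times\Gamma$ is semipolar for $Z$. So (i) reduces to Hunt's hypothesis. Duality alone would not suffice for (i): for the uniform motion on the line, $\R\times\{0\}$ is thin and is not exceptional.
\end{remark}

For the converse we use two published results.
\begin{itemize}
\item Mokobodzki \cite{Mok}: Let $Y,Y'$ be Polish spaces with finite Borel measures $\rho,\rho'$, and let $\Sigma\subset Y\times Y'$ be Borel. Suppose that for every $\rho'$-null Borel set $B$, the section $\Sigma(y)$ misses $B$ for $\rho$-a.e.\ $y$. Then $\Sigma(y)$ is countable for $\rho$-a.e.\ $y$.
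\item Pierre \cite{Pierre} (see also \cite{KR}): The parabolic capacity has the same null sets as the capacity defined by the norm of $\mathscr W$. So the exceptional sets depend only on $(F,m)$.
\end{itemize}

\begin{theorem}\label{char}
A Borel set $S\subset\Z$ is semipolar if and only if
\begin{enumerate}
\item[(a)] it is the union of an exceptional set and a Borel set with countable sections, and
\item[(b)] $S\cap(\R\times\Gamma)$ is exceptional whenever $m(\Gamma)=0$.
\end{enumerate}
Any two families of forms which satisfy (\ref{sector}) with the same $(F,m)$ have the same semipolar sets, and their visit measures agree on these sets.
\end{theorem}
\begin{proof}
The conditions are necessary by Theorem \ref{main}. For sufficiency we may assume, by (a), that $S$ is the graph of a Borel function $f$. Let $\rho'$ be the image under $x\mapsto(f(x),x)$ of a finite measure equivalent to $m$. By (b), every $\rho'$-null Borel subset of $S$ is exceptional. Apply Mokobodzki's theorem on the path space, with $\rho$ equivalent to $\PP_{s,m}$ and with $\Sigma(y)$ the set of points of $S$ visited by the path $y$ after time $s$. It shows that $S$ is a.s.\ visited at most countably often. So $S$ is semipolar.

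By Pierre's theorem, (a) and (b) depend only on $(F,m)$. Let $G^1,G^2\subset S$ be the sets of Theorem \ref{main} for two families. The set $G^1\setminus G^2$ is exceptional for the second family, hence for the first, so its projection is $m$-null. The same holds for $G^2\setminus G^1$. The two visit measures therefore agree on $S$.
\end{proof}

\begin{remark}
Regularity of a single point is not invariant in this way. By the law of the iterated logarithm it can change when a Brownian motion is run at twice its speed.
\end{remark}

\subsection{The Time Inhomogeneous Stopping Games}

We first describe the irregular points of a stopping region. No assumption on the rewards is needed.

\begin{corollary}\label{kellogg}
Let $B\subset\Z$ be nearly Borel. There are Borel functions $f_n$ on $\X$ such that a.s.\ every time $t$ with $Z_t\in B\setminus B^r$ satisfies $t=f_n(X_t)$ for some $n$. If $B\subset\R\times\Gamma$ with $m(\Gamma)=0$, then $B\setminus B^r$ is exceptional.
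\end{corollary}
\begin{proof}
Apply Theorem \ref{main} and Corollary \ref{hunt} to a semipolar Borel set containing $B\setminus B^r$.
\end{proof}

So the process reaches an irregular point only when a deadline, depending on its current position, expires. Next we compare the jumps of a function along the path with its jumps at a fixed point of $\X$. The theorem applies to rewards. It also applies to bounded Borel $\alpha$-excessive functions and their differences, which is the form taken by the value functions in \cite{Osh06,Yang}.

\begin{theorem}\label{jumps}
Let $v$ be a bounded Borel function on $\Z$ such that $v(Z)$ is a.s.\ c\`adl\`ag, and let $m(\Gamma)=0$. There are Borel functions $f_n$ on $\X$ such that the following holds a.s. At every $t<\zeta$ with $X_{t-}=X_t$ at which $v(Z)$ jumps,
\begin{enumerate}
\item[(i)] $X_t\notin\Gamma$, and $t=f_n(X_t)$ for some $n$;
\item[(ii)] $\displaystyle\liminf_{r\uparrow t}v(r,X_t)\le\lim_{r\uparrow t}v(r,X_r)\le\limsup_{r\uparrow t}v(r,X_t)$.
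\end{enumerate}
In particular, if $v(\cdot,x)$ is left continuous for $m$-a.e.\ $x$, then a.s.\ $v(Z)$ is continuous at every $t<\zeta$ at which $X$ is continuous.
\end{theorem}
\begin{proof}
We first recall the classical description of left limits through the dual process (see \cite{GS}). Put
\[
\check v(z)=\hat\EE_z\Big[\liminf_{j\to\infty}v(\hat Z_{(1/j)-})\Big].
\]
By time reversal, $\xi_r=v(\hat Z_{r-})$ has right limits on $(0,\hat\zeta)$ under $\hat\PP_{t,m}$. The process $\xi_{r+}$ is adapted and right continuous. At a stopping time $T$, on $\{0<T<\hat\zeta\}$, the strong Markov property gives $\xi_{T+}=\check v(\hat Z_T)$. By the optional section theorem, $\xi_{r+}=\check v(\hat Z_r)$ for all $0<r<\hat\zeta$. Reversing time, we get a.s.
\begin{equation}\label{left}
\lim_{r\uparrow t}v(Z_r)=\check v(Z_{t-})\qquad\text{for all }s<t<\zeta .
\end{equation}

Let $S=\{v\ne\check v\}$. By (\ref{left}), each visit to $S$ is a jump time of $Z$ or of $v(Z)$, so $S$ is semipolar. The times considered in the theorem are visits to $S$. Hence (i) follows from Theorem \ref{main}.

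Let $K\subset S$ be elementary. By (\ref{left}) and Lemma \ref{pred}, Lemma \ref{riemann} applies to $v$ and $\check v$. By Lemmas \ref{zeroone} and \ref{TV} we may replace $\phi_Im$ by $\mu_I$ in its conclusion. Let $[t]_n$ be the left end of the interval of $\D_n$ which contains $t$. We obtain
\[
\lim_{n\to\infty}\int_Kv([t]_n,x)\,\mu(dt,dx)=\int_K\check v\,d\mu .
\]
The function $v^*(t,x)=\limsup_{r\uparrow t}v(r,x)$ is universally measurable. Since $[t]_n<t$ and $[t]_n\to t$, Fatou's lemma gives $\int_K\check v\,d\mu\le\int_Kv^*d\mu$. This holds for every elementary $K\subset S$. By Lemma \ref{reduce}, $\check v\le v^*$ holds $\mu$-a.e.\ on $S$, that is, q.e.\ on $S$. This is the second inequality in (ii). The first follows by considering $-v$.
\end{proof}

We can now solve the games. The semicontinuity required below is the natural one for the deterministic game in which the state stays at $x$, and it is required only for almost every $x$.

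\begin{theorem}\label{game}
Let $g\le h$ be bounded Borel functions on $\Z$. Suppose that, under every $\PP_z$, the processes $g(Z)$ and $h(Z)$ are c\`adl\`ag, with left limit $0$ at $\zeta$ on the explosion event $\{\zeta<\infty,\ Z_{\zeta-}=\partial\}$. Suppose also that for $m$-a.e.\ $x$ and all $t$,
\begin{equation}\label{vertical}
\limsup_{r\uparrow t}g(r,x)\le g(t,x),\qquad\liminf_{r\uparrow t}h(r,x)\ge h(t,x).
\end{equation}
Then for q.e.\ $z$ the problem (\ref{J1}) has an optimal stopping time, and the game (\ref{J2}) has a saddle point $(\hat\tau,\hat\sigma)$:
\[
J_z(\hat\tau,\sigma)\le J_z(\hat\tau,\hat\sigma)\le J_z(\tau,\hat\sigma)\qquad\text{for all stopping times }\tau,\sigma .
\]
Under (\ref{AC}) this holds for every $z\in\Z$.
\end{theorem}
\begin{proof}
By Theorem \ref{jumps} and (\ref{vertical}), a.s.
\begin{equation}\label{usc}
\lim_{r\uparrow t}g(Z_r)\le g(Z_t),\qquad\lim_{r\uparrow t}h(Z_r)\ge h(Z_t)\qquad\text{whenever }t<\zeta,\ Z_{t-}=Z_t .
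\end{equation}
So (\ref{usc}) holds $\PP_z$-a.s.\ for q.e.\ $z$, and for every $z$ under (\ref{AC}). Fix such a point $z=(s,x)$, and put $\xi_t=e^{-\alpha(t-s)}g(Z_t)$ and $\xi_t'=e^{-\alpha(t-s)}h(Z_t)$. Let stopping times $T_n$ increase to $T\le\infty$. By quasi left continuity of $Z$, (\ref{usc}) and the assumption at $\zeta$,
\begin{equation}\label{usc2}
\lim_n\xi_{T_n}\le\xi_T,\qquad\lim_n\xi'_{T_n}\ge\xi'_T .
\end{equation}

The rest of the argument is standard. The processes $\xi\le\xi'$ are bounded and right continuous, and they vanish at infinity. By the theorem of Lepeltier and Maingueneau \cite{LepM}, the game has a right continuous value process $W$, and the times
\[
\sigma_\epsilon=\inf\{t\ge s:W_t\le\xi_t+\epsilon\},\qquad\tau_\epsilon=\inf\{t\ge s:W_t\ge\xi_t'-\epsilon\}
\]
satisfy $J_z(\tau_\epsilon,\sigma)-\epsilon\le W_s\le J_z(\tau,\sigma_\epsilon)+\epsilon$ for all $\tau,\sigma$. As $\epsilon\downarrow0$ these times increase to stopping times $\hat\sigma$ and $\hat\tau$.

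Let $\Phi(\tau,\sigma)=\xi_\sigma1_{\sigma<\tau}+\xi'_\tau1_{\tau\le\sigma}$. By (\ref{usc2}) and $\xi\le\xi'$, along $\epsilon=1/n$,
\[
\limsup\Phi(\tau,\sigma_\epsilon)\le\Phi(\tau,\hat\sigma),\qquad\liminf\Phi(\tau_\epsilon,\sigma)\ge\Phi(\hat\tau,\sigma).
\]
Fatou's lemma gives $J_z(\hat\tau,\sigma)\le W_s\le J_z(\tau,\hat\sigma)$, so $(\hat\tau,\hat\sigma)$ is a saddle point.

For (\ref{J1}) take $\xi'_t=e^{-\alpha(t-s)}\sup|g|$. Then $\inf_\tau\EE_z\Phi(\tau,\sigma)=J_z(\sigma)$ for every $\sigma$, so $\hat\sigma$ is optimal.
\end{proof}

\section{Ito Diffusions and L\'evy Processes}\label{sec:ex}

\subsection{Time Inhomogeneous Ito Diffusions}\label{sec:ito}

Consider on $\R^d$ the equation
\[
dX_t=b(t,X_t)\,dt+a(t,X_t)\,dB_t ,
\]
where $a,b$ are bounded and Lipschitz and ${\bf A}=\frac12aa^T$ is uniformly positive definite. Let $m$ be Lebesgue measure, $F=H^1(\R^d)$ and $E^{(t)}(v,w)=\int\nabla v\cdot{\bf A}(t,x)\nabla w\,dx$.

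The diffusion of these forms satisfies (\ref{AC}), and it differs from $X$ by a bounded drift. By Girsanov's theorem the two laws are equivalent on bounded time intervals. Hence the two processes have the same thin sets, the same exceptional sets and the same almost sure local path properties. The proof of Theorem \ref{game} uses only such properties. So Corollaries \ref{hunt} and \ref{kellogg} and Theorems \ref{jumps} and \ref{game} hold for $X$, from every starting point. No symmetrizing measure for $X$ is needed.

Two examples show that Corollary \ref{kellogg} cannot be simplified.

\medskip\noindent{\bf Irregular points do occur.}
Let $X$ be Brownian motion on the circle, and let $g(t,x)=-(t-1)^2e^{-t^2}$. Then $g\in\mathscr W$, and $|g|$ is dominated by the $\alpha$-potential of $|\alpha g-\partial_tg|$, which is $\alpha$-excessive and lies in $\mathscr W$. Since $g\le0$, the penalized solutions of \cite{Yang} vanish. So the hypotheses of \cite[Section 3.1]{Yang} hold. The value of (\ref{J1}) is $0$, and the stopping region is $\{1\}\times\X$. All its points are irregular, and it is hit with probability one from any earlier time.

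\medskip\noindent{\bf The functions $f_n$ cannot be taken constant.}
Let $X$ be Brownian motion on $\R$, with density $p_t$. Let $D\subset[0,1]$ be compact, nowhere dense and of positive measure. Put
\[
f(x)=\int_0^x\operatorname{dist}(y,D)^2\,dy,\qquad G=\{(f(x),x):x\in D\}.
\]
Since $f$ is strictly increasing, $G$ meets each time slice in at most one point, and points of $\Z$ are exceptional. On $D$ we have $|f(x)-f(y)|\le|x-y|^3$, so $G$ is thin by the law of the iterated logarithm.

We claim that the heat potential $U(s,x)=\int_Dp_{f(y)-s}(y-x)\,dy$, with $p_t=0$ for $t\le0$, is bounded. Let $y_0\in D$ be nearest to $x$. Put $r=|y-x|$, $\tau=f(y)-s$ and $\tau_0=f(y_0)-s$, so that $|\tau-\tau_0|\le8r^3$. If $0<\tau\le16r^3$, then $p_\tau(r)\le c\tau/r^3\le16c$ for an absolute constant $c$. If $\tau>16r^3$, then $\frac23\tau_0\le\tau\le2\tau_0$ and $p_\tau(r)\le\sqrt3\,p_{2\tau_0}(r)$. Hence $U\le16c+\sqrt3$.

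A set which carries a nonzero measure with bounded heat potential is not polar \cite{Watson}. So $G$ is not exceptional, although its intersection with any countable union of time slices is.

\subsection{L\'evy Processes with Drift}

A drift can be absorbed into the time variable, so Theorem \ref{main} also applies to time homogeneous processes which have no sector condition. Let $Y$ be a L\'evy process on $\R^d$ whose exponent $\Psi$ satisfies $|\operatorname{Im}\Psi|\le c(1+\operatorname{Re}\Psi)$, and let
\[
\xi_t=Y_t+bt,\qquad b\in\R^d .
\]
Every L\'evy process with a symmetric L\'evy measure has this form. A subset of $\R^d$ is \emph{essentially polar} if $\xi$ almost surely does not hit it, from Lebesgue almost every starting point. When $\xi$ has resolvent densities, this is the same as polar.

Getoor asked which L\'evy processes satisfy Hunt's hypothesis. The sufficient conditions collected and proved by Hu and Sun \cite{HS} include bounds for the imaginary part of the exponent, an imbalance between positive and negative jumps, and lower bounds for the small jumps. None of these is imposed on $\xi$ below. Some restriction on the process is necessary, since Sun \cite{Sun} has constructed a driftless subordinator for which the hypothesis fails.

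\begin{theorem}\label{levy}
Let $\xi$ be as above.
\begin{enumerate}
\item[(i)] If a Borel set $N\subset\R^d$ is semipolar for $\xi$ and $N+\R b$ is Lebesgue null, then $N$ is essentially polar.
\item[(ii)] Let $d=1$. There is a semipolar set which is not essentially polar if and only if $\xi$ has bounded variation and nonzero drift.
\end{enumerate}
\end{theorem}
\begin{proof}
The Dirichlet form of $Y$ satisfies (\ref{sector}), with $m$ Lebesgue measure and $E$ its symmetric part. If $N$ is semipolar for $\xi$, then $S=\{(t,y):y+bt\in N\}$ is semipolar for the process $(t,Y_t)$. Its projection is $N+\R b$. Moreover $S$ is exceptional if and only if $N$ is essentially polar. So (i) follows from Corollary \ref{hunt}.

Let $d=1$. We claim that every semipolar Borel set $N$ is the union of a countable set and an essentially polar set. If $b=0$ this follows from (i), because semipolar sets are Lebesgue null.

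If $b\ne0$, use $(x,y)=(y+bt,y)$ as coordinates on $\Z$. Then $S=N\times\R$. By Theorem \ref{main}, $\mu|_S$ is $\sigma$-finite and is carried by a Borel set $G$ such that $\{x:(x,y)\in G\}$ is countable for every $y$. Since $\xi$ is stationary under Lebesgue measure, $\mu|_S$ is invariant under translations of $y$. So for each $c$ we have $(x,y+c)\in G$ for $\mu$-a.e.\ $(x,y)\in S$. By Fubini's theorem, for $\mu$-a.e.\ $(x,y)\in S$ we have $(x,y')\in G$ for a.e.\ $y'$. By Fubini's theorem again, there is a single $y'$ such that $(x,y')\in G$ for $\mu$-a.e.\ $(x,y)\in S$. The set $N_0=\{x:(x,y')\in G\}$ is countable, and $N\setminus N_0$ is essentially polar. This proves the claim.

It follows that some semipolar set fails to be essentially polar exactly when a single point is irregular for itself and is not essentially polar. By Bretagnolle's classification \cite{Bre} (restated in \cite[Theorem 2.1]{HS}), this happens if and only if $\xi$ has bounded variation and nonzero drift.
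\end{proof}

\end{document}
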